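# A Short Proof of the Regret Bound for Decentralized Dynamic Rate and Channel Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the regret bound of Javanmardi, Qureshi and Tekin for the GoT-SHOE algorithm. Their argument imports four results, including a spanning-tree analysis of a perturbed Markov chain and a spectral Chernoff bound. Ours imports only the Azuma–Hoeffding inequality and the submultiplicativity of total variation distance. The main step is to delete the idle rounds of the chain. What remains forgets its past at a rate independent of the perturbation, and a union bound then locates its stationary distribution. We keep the original phase lengths and constants, cover numbers of rates that are not powers of two, and obtain a perturbation threshold that does not depend on the samples or the confidence level.**

***Index Terms*— Cognitive radio, multi-player bandits, perturbed Markov chains, regret bounds.**

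## I. Introduction

Users who share a spectrum must each pick a channel and a transmission rate. The throughput of a choice is unknown and varies from user to user, and two users on the same channel both lose their packets. If the users cannot communicate, they have to find the best joint allocation from their own feedback alone.

Javanmardi, Qureshi and Tekin [1] model this task as a multi-player bandit problem and solve it with *Game of Thrones with Sequential Halving Orthogonal Exploration* (GoT-SHOE). Their main theorem states that, with high probability, regret stops accumulating after two initial phases of prescribed lengths. The hard part is to show that the Markov chain of the second phase spends most of its time at the best allocation. In [1], this part is quoted from [2] and [3].

This paper proves the whole theorem directly. Its contributions are the following.

- We bound the stationary distribution of the chain without trees, resistances or a classification of recurrent classes.
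- We give brief proofs of the other steps. They cover rounding, general numbers of rates, and the reuse of samples between elimination stages.
- We remove two requirements of [1]: that the accuracy parameter be below the smallest mean, and that the second phase grow with a norm of its initial distribution.

Section II discusses earlier work. Sections III and IV recall the model and the algorithm. Section V states the theorem and derives it from three lemmas, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

We know of no proof of the theorem other than that of [1]. It draws on two lines of work.

1) *Exploration:* Orthogonalization by random and then sequential hopping is taken from Hanawal and Darak [4]. Sequential halving is due to Karnin, Koren and Somekh [5]. We borrow their use of Markov's inequality on the number of low-ranked arms that overtake the best one. We count over all arms rather than the surviving ones, which allows samples to be reused.

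2) *Agreement:* The Game of Thrones (GoT) dynamics of Bistritz and Leshem [2] adapt those of Marden, Young and Pao [6]. Such dynamics are usually analyzed through spanning trees, following Young [7], and this remains so in recent work [8]. Two observations from that literature appear in our proof: discontent spreads, and a player must accept an action before being content with it (see [6] and [8, Appendix A]). General tree-free estimates of stationary probabilities appear in [9] and [10], and deleting idle steps is the classical jump-chain construction. Our contribution is to notice that, after this deletion, the two observations already give the required bound.

To pass from stationary mass to visit counts, [1] uses the Chernoff bound of [3]. We use instead the block martingale method of Paulin [11], which builds on work of Marton, and we prove the case we need. Table I summarizes the differences.

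TABLE I. COMPARISON OF THE TWO PROOFS

| Step | In [1] | Here |
|---|---|---|
| Exploration | Quotes [4] and [5] | Markov and Hoeffding inequalities |
| Stationary mass | Quotes the tree analysis of [2] | Time change and union bound |
| Visit counts | Quotes the spectral bound of [3], through [2] | Azuma–Hoeffding inequality |
| Threshold for $\epsilon$ | Depends on the samples | Depends only on the parameters |
| Number of rates | Proof written for powers of two | Any $R\ge2$ |

## III. Problem Formulation

### A. Dynamic Rate and Channel Selection Problem

There are $N$ users, $K\ge N$ channels and rates $\gamma_1<\dots<\gamma_R$. We take $K,R\ge2$, since the algorithm divides by $K-1$ and $\lceil\log_2R\rceil$. In each round every user picks a channel and a rate. Users who pick the same channel observe a collision and receive zero. If user $n$ is alone on channel $c$ with rate $\gamma$, she receives $\gamma/\gamma_R$ times a Bernoulli variable whose positive mean depends on $(n,c,\gamma)$. These variables are independent over rounds and, as in [2], over users (see also Section V-E).

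Each pair $(n,c)$ has a unique best rate, whose mean reward we denote by $\mu_{n,c}$. Let $d_{n,c,i}$ be the gap between $\mu_{n,c}$ and the mean of the $i$th best rate. The hardness parameter, called $H_{\max}$ in [1], is
$$H:=\max_{n,c}\ \max_{2\le i\le R}\ i/d_{n,c,i}^2 .$$
Since $d_{n,c,i}\le\mu_{n,c}\le1$, we have
$$H\ge R\qquad\text{and}\qquad \mu_{n,c}\ge\sqrt{2/H}. \tag{1}$$

### B. Definition of the Regret

The *value* of a profile of choices is the sum of its expected rewards. The optimal profile is assumed unique and has value $J_1\le N$. The regret $\mathrm{Reg}(T)$ is $TJ_1$ minus the total value of the profiles played in $T$ rounds.

A *matching* $a=(a_1,\dots,a_N)$ assigns distinct channels to the users. Moving a colliding user to an unused channel increases the value. Hence the optimal profile is a matching $a^*$ played at the best rates. Let $J_2<J_1$ be the largest value of any other profile that uses best rates.

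## IV. The Learning Algorithm

GoT-SHOE [1] has parameters $\epsilon\in(0,1)$ and $\phi>0$, and runs in three phases. Write $\ell:=\log_2R$ and $L:=\lceil\ell\rceil$.

### A. Sequential Halving Orthogonal Exploration

This phase lasts $T_e$ rounds. A user picks channels uniformly at random until her first collision-free round. From then on she moves cyclically to the next channel in every round.

In that first collision-free round she starts one run of sequential halving for each channel. A later collision on a channel erases the data of its run and restarts it. A run that starts with $W$ exploration rounds left has budget $B=W/K$.

In stage $s=0,\dots,L-1$ of a run, each of the $m_s=\lceil R/2^s\rceil$ surviving rates is played $t_s=\lfloor B/(Lm_s)\rfloor$ times. The stage ends by keeping the $\lceil m_s/2\rceil$ rates with the highest averages over the run so far. The channel is visited at least $\lfloor B\rfloor\ge\sum_sm_st_s$ times, so an uninterrupted run finishes. Spare visits go to the last surviving rate.

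From now on, user $n$ uses this rate on channel $c$. Its average reward is denoted by $u_{n,c}$, and we call $u=(u_{n,c})$ the *table*.

### B. Game of Thrones (GoT)

This phase lasts $T_g$ rounds. Each user has a baseline channel and is either content or discontent. She starts content, with a random baseline.

A discontent user picks a uniform channel. A content user picks her baseline, except that with probability $\epsilon^\phi$ she *experiments* and picks a uniform other channel. The chosen channel $c$ becomes her baseline, and her mood is updated as follows.

- If she collides, she becomes discontent.
- If she was content, did not experiment and did not collide, she stays content.
- Otherwise she tosses a coin and is content exactly when it succeeds. The success probability is
$$p_{n,c}:=\frac{u_{n,c}}{u_{n,\max}}\,\epsilon^{\,u_{n,\max}-u_{n,c}},\qquad u_{n,\max}:=\max_{c'}u_{n,c'}.$$

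### C. Exploitation

In all remaining rounds, each user plays the channel on which she most often ended a GoT round content.

## V. Regret Analysis

### A. Preliminaries

Given the table, the baselines and moods form a finite Markov chain with transition matrix $P$. We identify a matching $a$ with the state in which each user $n$ is content with baseline $a_n$. Let $\pi$ be the stationary distribution and $\pi_*:=\pi(a^*)$. Let $T_m$ be the least $t$ for which every row of $P^t$ is within total variation distance $1/8$ of $\pi$. Lemma 2 shows that these are well defined where we use them.

For a matching $a$, put
$$r(a):=\sum_n(u_{n,\max}-u_{n,a_n}),\qquad w(a):=\prod_np_{n,a_n}.$$

### B. Main Result

**Theorem 1.** *Fix $\rho\in(0,1/2)$, $0<\Delta<\frac{2(J_1-J_2)}{5N}$ and $\phi\ge N(1+\Delta)-J_1$. There is an $\epsilon_0>0$, depending only on these parameters and the network, such that the following holds for all $\epsilon\in(0,\epsilon_0]$, $\eta\in(0,1)$ and $A\ge1$. Suppose that all users run GoT-SHOE with*
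$$
\begin{aligned}
T_e\ge\left\lceil\frac{\log(\eta/3K)}{\log(1-1/4K)}\right\rceil+\max\Bigg(&\left\lceil8KH\ell\log\frac{18NK\ell}{\eta}\right\rceil+K,\\
&\left\lceil\frac{K\ell}{2\Delta^2\,\frac{R-1}{R}}\log\frac{12NKe^{2\Delta^2\ell}}{\eta}\right\rceil\Bigg)
\end{aligned}\tag{2}
$$
*and*
$$T_g\ge\left\lceil\frac{72\,T_m}{\rho^2\pi_*}\log\frac{3A}{\eta}\right\rceil. \tag{3}$$
*Then $\mathrm{Reg}(T)\le N(T_e+T_g)$ with probability at least $1-\eta$.*

As in [1], the right side of (3) depends on the table. We need (3) only for the good tables of Definition 1. For these, $a^*$ is the estimated optimal state $z^*$ of [1]. The last term of (2) is written as in [1, (20)].

Theorem 1 of [1] is the case $A=B_0\|\varphi\|_\pi$, with the extra hypothesis that $\Delta$ is below every mean reward. Here $B_0$ is the constant of [3, Theorem 3.1], $\varphi$ is the initial distribution, and $\|\varphi\|_\pi^2=\sum_z\varphi(z)^2/\pi(z)$. We have $B_0\ge1$ (take zero deviation and a constant function in [3]) and $\|\varphi\|_\pi\ge1$ (by Cauchy–Schwarz).

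The freedom to take $A=1$ matters. After any round, content users have distinct baselines. Initial states with a shared baseline therefore have stationary mass zero, so $\|\varphi\|_\pi$, read literally, is infinite when $N\ge2$.

**Corollary 1.** *For fixed $\epsilon\le\epsilon_0$, suitable $T_e,T_g=O(\log T)$ give $\mathbb E[\mathrm{Reg}(T)]=O(\log T)$.*

### C. Facts and Lemmas for the Regret Analysis

We quote two textbook facts.

**Fact 1** (Azuma–Hoeffding [12]). *Suppose that, given the past, the $j$th increment of a martingale lies in an interval of fixed length $l_j$. For $v>0$, the sum of the increments is at least $v$ with probability at most $\exp(-2v^2/\sum_jl_j^2)$. The same bound holds for the lower tail. In particular, it applies to centered sums of independent bounded variables.*

**Fact 2** ([13, Section 4.4]). *Let $\bar d(t)$ be the largest total variation distance between two rows of $P^t$. Then $\bar d(s+t)\le\bar d(s)\bar d(t)$.*

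**Definition 1.** A table is *good* if

- (G1) $|u_{n,c}-\mu_{n,c}|<\delta:=\min\{5\Delta/4,\ H^{-1/2}\}$ for all $n,c$, and
- (G2) $r(a^*)\le\phi-\Delta/10$.

Set
$$\kappa:=(\sqrt2-1)H^{-1/2},\qquad\sigma:=\min\{\Delta/10,\ J_1-J_2-5N\Delta/2\}>0.$$
By (1) and (G1), all entries of a good table exceed $\kappa$, so $\kappa^N\epsilon^{r(a)}\le w(a)\le\epsilon^{r(a)}$. For a matching $a\ne a^*$, (G1) also gives $r(a)-r(a^*)\ge J_1-J_2-2N\delta\ge\sigma$. Together with (G2), this yields
$$\max\{\epsilon^\phi,\ w(a)\}\le\kappa^{-N}\epsilon^\sigma\,w(a^*)\qquad\text{for all matchings }a\ne a^*. \tag{4}$$

**Lemma 1.** *Under (2), with probability at least $1-2\eta/3$, exploration selects the best rate for every pair $(n,c)$ and returns a good table.*

**Lemma 2.** *Let the table be good and let $\epsilon^\phi\le1/(2N)$. Put $\lambda:=K^{-N^2}$ and $k:=\lceil\lambda^{-1}\phi\log(1/\epsilon)\rceil$. Then $\pi$ is unique and*
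$$1-\pi_*\le3\lambda^{-1}(K^2Nk/\kappa)^N\epsilon^\sigma. \tag{5}$$
*Moreover, for fixed $\epsilon$, $T_m$ is bounded uniformly over good tables.*

**Lemma 3.** *Suppose that $(1-\rho)\pi_*>1/2$ and that (3) holds. From any initial distribution, with probability at least $1-\eta/3$, more than half of the GoT rounds end in state $a^*$.*

### D. Proof of Theorem 1

The right side of (5) is $O(\epsilon^\sigma\log^N(1/\epsilon))$ and involves neither the table nor $\eta$. We can therefore choose $\epsilon_0$ so that, for all $\epsilon\le\epsilon_0$, Lemma 2 applies and every good table has $(1-\rho)\pi_*>1/2$.

By Lemmas 1 and 3, with probability at least $1-\eta$, all best rates are found and most GoT rounds end in $a^*$. Every user $n$ then exploits channel $a_n^*$ at its best rate, so exploitation adds no regret. Each earlier round adds at most $N$. ∎

For Corollary 1, take $A=1$ and $\eta=1/T$, and use the uniform bound on $T_m$. The failure event adds at most $N$ to the expected regret.

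The proof uses the smallness of $\epsilon$ only through $T_m<\infty$ and $(1-\rho)\pi_*>1/2$. This is the criterion for "small enough" in [1].

### E. The Case $R=2^L$

The proof in [1] is written for this case. It considers only tables accurate to within $\Delta$, and it does not use independence between users. We check that our argument also works under these conventions. Nothing in this subsection is needed for Theorem 1.

In the notation of Appendix A, we now have $m_s=R/2^s$, so (6) gives
$$\sum_st_s\ge\frac B\ell\cdot\frac{R-1}{R}-\ell\ge\frac{x'}{2\Delta^2}.$$
Thus $\delta$ may be replaced by $\min\{\delta,\Delta\}$, and (3) is needed only for tables accurate to within $\Delta$.

Independence between users enters only in the proof of (G2), which now follows from (G1). Indeed, $a^*$ maximizes $\sum_nu_{n,a_n}$, so some user has $u_{n,a_n^*}=u_{n,\max}$. Otherwise, let every user point to a favorite channel. A move to an unused channel or an exchange along a cycle would then increase the sum, as in Gale's top trading cycle argument. Each of the other $N-1$ terms of $r(a^*)$ is at most $1-\mu_{n,a_n^*}+\Delta$. Hence $r(a^*)\le N-J_1+(N-1)\Delta\le\phi-\Delta$.

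## VI. Conclusion

The regret bound for GoT-SHOE has an elementary proof. Once idle rounds are deleted, a matching $a$ has stationary probability $w(a)$, up to polylogarithmic factors and an additive error $\epsilon^\phi$. All matchings are idle for the same mean time, so the one with the largest $w(a)$ dominates. We have not optimized $\epsilon_0$, and the threshold that follows from (5) is far below the values used in the simulations of [1].

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

*Orthogonalization.* In each round the other users leave at least one channel free, so a user who still hops at random avoids collision with probability at least $1/K$. Let $T_0$ be the first term of (2). All users hop cyclically after round $T_0$, except with probability at most $K(1-1/K)^{T_0}\le\eta/3$. Two cyclic users never collide, because they were on different channels when the later one started.

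The channel choices of this phase do not depend on the rewards. Condition on all of them, and assume that no collision occurs after round $T_0$. Put
$$x:=\log\frac{18NK\ell}{\eta},\qquad x':=\log\frac{12NK}{\eta}\le x.$$
By (2), the last run of every pair $(n,c)$ has budget
$$B\ge8H\ell x\qquad\text{and}\qquad B\ge\frac{\ell R}{R-1}\Big(\frac{x'}{2\Delta^2}+\ell\Big). \tag{6}$$
For every integer $R\ge2$ we have $\ell/L\ge3/4$. Since $m_s\le R\le H$, it follows that $B/(Lm_s)\ge6x>9$. Rounding down keeps at least $8/9$ of this number, so
$$m_st_s\ge\frac{2B}{3\ell}. \tag{7}$$
For each of these runs and each rate, draw in advance an independent list of rewards, to be read in order.

*Best rates.* Fix a run and a stage $s$, and write $m=m_s$ and $t=t_s$. Call a suboptimal rate a *rival* if the average of its first $t_0+\dots+t_s$ entries is at least that of the best rate. This is defined whether or not either rate has survived. By Fact 1, the rate of rank $i$ is a rival with probability at most $\exp(-td_{n,c,i}^2)\le e^{-ti/H}$.

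If the best rate is dropped at this stage, there are at least $m/2$ rivals, and at least $m/4$ of them have rank above $m/4+1$. By Markov's inequality, this has probability at most
$$\frac4m\sum_{i>m/4+1}e^{-ti/H}\le\frac4m\int_{m/4}^\infty e^{-tv/H}\,dv=\frac{e^{-y}}{y},\qquad y:=\frac{mt}{4H}.$$
By (6) and (7), $y\ge4x/3\ge4/3$. Summing over the $NK$ runs and the $L\le4\ell/3$ stages, some best rate is dropped with probability at most $NK\ell e^{-x}=\eta/18$.

*Accuracy.* The number $q$ of plays that the last survivor of a run receives is fixed by our conditioning. Let $\hat u_{n,c}$ be the average of the first $q$ entries in the list of the best rate. If no best rate is dropped, then $u=\hat u$.

Since $m_s\le2^{L-s}$, we have $\sum_s1/m_s\ge(R-1)/R$. Hence, by (6) and (7),
$$q\ge\sum_st_s\ge\frac{2B}{3\ell}\cdot\frac{R-1}{R}\ge\max\Big\{\frac{x'}{3\Delta^2},\ Hx'\Big\}.$$
Thus $2q\delta^2\ge x'$. By Fact 1, $\hat u$ violates (G1) with probability at most $2NKe^{-x'}=\eta/6$.

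If $N=1$, then (G1) gives $r(a^*)=0$, and (G2) holds because $\phi\ge\Delta$. If $N\ge2$, Fact 1 gives
$$\Pr\Big(\sum_n\hat u_{n,a_n^*}\le J_1-0.9N\Delta\Big)\le\exp\big(-2(0.9)^2Nx'/3\big)\le e^{-x'}\le\frac{\eta}{12}.$$
Outside this event, the table $\hat u$ has $r(a^*)\le N-J_1+0.9N\Delta\le\phi-\Delta/10$.

The total failure probability is at most $\eta(\frac13+\frac1{18}+\frac16+\frac1{12})<2\eta/3$. ∎

### B. Proof of Lemma 2

*Deleting idle rounds.* At a matching, nothing changes unless someone experiments. This has probability $b:=1-(1-\epsilon^\phi)^N\le N\epsilon^\phi$, the same for all matchings. Let $Q$ be the chain that follows $P$, except that at a matching its step is conditioned on someone experimenting.

The rows of $P-I$ equal those of $Q-I$, multiplied by $b$ at matchings. So for any stationary distribution $\pi$ of $P$, there is a stationary distribution $\nu$ of $Q$ such that $\pi$ is proportional to the measure equal to $\nu$ on matchings and to $b\nu$ elsewhere. Therefore, with the sum running over matchings,
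$$1-\pi_*\le\frac{b+\sum_{a\ne a^*}\nu(a)}{\nu(a^*)}. \tag{8}$$
We will show that
$$\nu(a^*)\ge\lambda K^{-N}w(a^*),\qquad\nu(a)\le\epsilon^\phi+(Nk)^Nw(a). \tag{9}$$
There are at most $K^N$ matchings, so (4), (8) and (9) give (5). Assume first that $N\ge2$.

*Discontent spreads.* From any state, with probability at least $K^{-N}$, one step of $Q$ raises the number of discontent users or keeps it at $N$. There are three cases.

- Someone is discontent. With probability at least $K^{-N}$, all discontent users pick the channel played by a fixed content user, or channel 1 if nobody is content.
- All are content and two share a baseline. With probability at least $1/2$ nobody experiments, and these two collide.
- The state is a matching. Given that someone experiments, exactly one user does so with probability at least $(1-\epsilon^\phi)^{N-1}\ge1/2$. She hits another user with probability at least $1/K$, and $1/(2K)\ge K^{-N}$.

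Hence, from any state, everyone is discontent after $N$ steps with probability at least $\lambda$.

*Lower bound.* When everyone is discontent, the next state is $a^*$ with probability $K^{-N}w(a^*)$. So $Q^{N+1}(z,a^*)\ge\lambda K^{-N}w(a^*)$ for every state $z$. This gives the first half of (9).

*Upper bound.* Run $Q$ from $\nu$ for $Nk$ steps, having tossed in advance an independent coin for every step, user and channel. This is legitimate because the conditioning in $Q$ concerns only the choice of channels.

The probability that the users are never all discontent at once is at most $(1-\lambda)^k\le\epsilon^\phi$. If they are all discontent at some time and the run ends at $a$, then every user $n$ has a success among her $Nk$ coins for channel $a_n$. By independence and the union bound, this has probability at most $\prod_n(Nk\,p_{n,a_n})=(Nk)^Nw(a)$. This gives the second half of (9).

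*Mixing.* Since $P\ge bQ$ entrywise,
$$P^{N+1}(z,a^*)\ge\beta:=b^{N+1}\lambda K^{-N}w(a^*)\qquad\text{for every }z. \tag{10}$$
Thus $\bar d(N+1)\le1-\beta$. By Fact 2, $\pi$ is unique and $T_m\le(N+1)\lceil3/\beta\rceil$. This bound is uniform because $w(a^*)\ge(\kappa\epsilon)^N$.

*A single user.* If $N=1$, every step of $Q$ ends with a coin toss, so $\nu(a)\le w(a)$. Also $Q(z,a^*)\ge w(a^*)/K$ for all $z\ne a^*$. Hence $\nu(a^*)\ge(1-\nu(a^*))w(a^*)/K$, which gives $\nu(a^*)\ge w(a^*)/K^2$ and proves (9). Finally, $P(z,a^*)\ge bw(a^*)/K$ for every $z$, including $z=a^*$ because $P(a^*,a^*)\ge1/2$. This implies (10). ∎

### C. Proof of Lemma 3

Write $\tau=T_m$, and let $V$ be the number of GoT rounds that end in $a^*$. Since $\bar d(\tau)\le1/4$, Fact 2 gives
$$\sum_{t\ge0}\bar d(t)\le\sum_{t\ge0}4^{-\lfloor t/\tau\rfloor}=\frac{4\tau}{3}.$$
So changing the initial distribution changes the expected number of visits to $a^*$, over any fixed period, by at most $4\tau/3$. Comparing with a stationary start and using (3),
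$$\mathbb E V\ge\pi_*T_g-4\tau/3\ge(1-\rho/2)\pi_*T_g.$$

Reveal the trajectory $\tau$ rounds at a time. The conditional expectations of $V$ form a martingale with $\lceil T_g/\tau\rceil\le2T_g/\tau$ increments. Given the past, each increment lies in an interval of length $7\tau/3$: the visits in the new block vary by at most $\tau$, and the expected later visits by at most $4\tau/3$.

Since $(1-\rho)\pi_*>1/2$, the event $V\le T_g/2$ implies $V\le\mathbb EV-\rho\pi_*T_g/2$. By Fact 1, then $\pi_*>1/2$, and then (3),
$$\Pr\Big(V\le\frac{T_g}2\Big)\le\exp\Big(-\frac{9\rho^2\pi_*^2T_g}{196\,\tau}\Big)\le\exp\Big(-\frac{\rho^2\pi_*T_g}{72\,\tau}\Big)\le\frac\eta3.\qquad∎$$
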